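# Spectral Bounds on the Performance of Networked Linear Control Systems over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi and Motee expressed the steady-state variance of a network of identical linear systems over an undirected graph as the sum of a performance function over the Laplacian eigenvalues. Over a directed graph, this sum is only a lower bound. We bound the remainder for arbitrary nodal dynamics, assuming that the numerical range of the reduced Laplacian lies in the stability region of the subsystem. The bound is a difference of two spectral sums, scaled by weighted maxima of the performance function and its second derivatives. It vanishes for undirected graphs, and its constant is independent of the network size and the subsystem order. For rank-one feedback, we prove a version with the optimal constant, which is one. If the numerical range also lies in a sector and the performance function is comparable there to a negative power of the real part, the undirected formula remains valid up to constant factors. We also find the worst-case scaling over balanced graphs with bounded degrees and weights, under disc-stability and power-law assumptions.

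## I. Introduction

Spectral expressions for the $\mathcal H_2$-norm separate the design of a subsystem from the design of its communication graph. The main result of Mousavi and Motee [1, Theorem 1] achieves this for arbitrary linear nodal dynamics: the steady-state variance is $\rho=\sum_{i\ge2}\phi(\lambda_i)$, where $\phi$ comes from a single low-dimensional Lyapunov equation. Their proof needs an orthonormal eigenbasis of the Laplacian, which a network with one-way links usually lacks.

The authors of [2] derive scaling laws for spatially invariant networks, and [3] treats single-integrators over directed graphs, with a spectral formula for normal Laplacians. Norm computations for identical subsystems with general interconnections are studied in [4]. In [5], exact expressions for single- and double-integrators over arbitrary rooted graphs are given in terms of the Jordan form and all generalized eigenvectors. The closest result to ours is due to Siami and Motee [6], who bound the $\mathcal H_2$-norm by the eigenvalues of the state matrix and of its symmetric part, when the latter is negative definite. For single-integrators over a connected balanced graph, this reads
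$$\sum_{i=2}^N\frac1{2\operatorname{Re}\lambda_i}\le\rho\le\sum_{i=2}^N\frac1{2\mu_i},\tag{1}$$
where the $\mu_i$ are the eigenvalues of the symmetrized Laplacian. We are not aware of a counterpart of (1) for general nodal dynamics.

In this paper, we supply such a counterpart whenever the numerical range of the reduced Laplacian lies in the stability region. The Laplacian need not be normal or diagonalizable, and no eigenvector condition number appears. Theorem 1 bounds $\rho-\sum\phi(\lambda_i)$ for arbitrary nodal dynamics. Theorem 2 gives an optimal constant for rank-one feedback and contains (1). Theorem 3 determines the order of $\rho$ under sector and power-law conditions, and Corollary 1 gives a worst-case scaling law. All proofs are in Appendices A to F.

## II. Notations and Preliminaries

The imaginary unit is $j$, and $\Delta$ is the Laplace operator on $\mathbb C$. For matrices, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Frobenius norms. The numerical range $W(X)=\{v^*Xv:\|v\|=1\}$ is compact and convex, and it contains the eigenvalues of $X$.

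A directed graph with weights $a_{ik}\ge0$ has the Laplacian $\mathbf L$, with off-diagonal entries $-a_{ik}$ and $\mathbf L1_N=0$. Its degrees are the diagonal entries of $\mathbf L$. It is *balanced* if $1_N^T\mathbf L=0$. Let the columns of $\mathbf V\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $1_N^\perp$. The *reduced Laplacian* is $\bar{\mathbf L}=\mathbf V^T\mathbf L\mathbf V$, and we set $\mathcal W=W(\bar{\mathbf L})$.

The eigenvalues $\lambda_2,\dots,\lambda_N$ of $\bar{\mathbf L}$ are those of $\mathbf L$ with one zero removed. We write $\alpha_i=\operatorname{Re}\lambda_i$. The eigenvalues of $(\bar{\mathbf L}+\bar{\mathbf L}^T)/2$ are $\mu_2\le\dots\le\mu_N$, and they lie in $\mathcal W$ because $\bar{\mathbf L}$ is real. For a balanced graph, they are Laplacian eigenvalues of the undirected *mirror graph* with weights $(a_{ik}+a_{ki})/2$. For a function $w$ on $[\mu_2,\mu_N]$, define
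$$\mathcal D(w):=\sum_{i=2}^N\big(w(\mu_i)-w(\alpha_i)\big).$$
If $w''>0$, then $\mathcal D(w)\ge0$, with equality exactly when $\bar{\mathbf L}$ is normal (see Appendix A).

We use three published results.

- **(F1)** [7] If the matrix-valued function $[g_{ik}]$ is holomorphic near $W(X)$, then $\|[g_{ik}(X)]\|\le(1+\sqrt2)\max_{W(X)}\|[g_{ik}]\|$.
- **(F2)** [8] For a real square matrix $X$, $\|e^X\|_2^2\le\operatorname{Tr}e^{X+X^T}$.
- **(F3)** [9] If $h_1,h_2,\dots$ are holomorphic in the unit disc and $0<\delta\le\sum|h_m|^2\le1$, then there are holomorphic $g_m$ with $\sum g_mh_m=1$ and $\sum|g_m|^2\le C(\delta)$. By conformal mapping, the same holds in any bounded convex domain.

## III. Problem Statement

We consider the model of [1] over a directed graph:
$$\dot x_i=\mathbf Ax_i+\mathbf Bu_i+\mathbf E\xi_i,\qquad y_i=\mathbf Hx_i+\sigma\eta_i,\qquad z_i=\mathbf Cx_i,$$
$$u_i=-\mathbf K\sum_k a_{ik}(y_i-y_k),\qquad i=1,\dots,N.$$
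The inputs $\xi_i$ and $\eta_i$ are independent white noises of unit intensity. The performance measure is
$$\rho:=\lim_{t\to\infty}\mathbb E\sum_{i=1}^N\Big\|z_i(t)-\frac1N\sum_{k=1}^Nz_k(t)\Big\|^2 .$$

The *stability region* $\mathcal R$ is the set of $\lambda\in\mathbb C$ for which $\mathbf A_\lambda:=\mathbf A-\lambda\mathbf{BKH}$ is Hurwitz. On $\mathcal R$, the *performance function* is $\phi(\lambda):=\operatorname{Tr}(\mathbf{CP}\mathbf C^T)$, where
$$\mathbf A_\lambda\mathbf P+\mathbf P\mathbf A_\lambda^*+\mathbf{EE}^T+\sigma^2|\lambda|^2\,\mathbf{BK}(\mathbf{BK})^T=0.\tag{2}$$
It is rational in $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$, and on the real axis it is the function of [1]. The problem is to bound $\rho$ from both sides through $\phi$ and graph spectra, with constants independent of $N$.

## IV. Stability and Performance Measure Characterization

We begin with an elementary consequence of Schur triangularization, which extends the lower bound in (1).

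**Proposition 1.** *If $\lambda_2,\dots,\lambda_N\in\mathcal R$, then $\rho$ is finite and $\rho\ge\sum_{i=2}^N\phi(\lambda_i)$. Equality holds if $\bar{\mathbf L}$ is normal.*

The undirected case is [1, Theorem 1]. Our main result controls the excess over this sum.

**Theorem 1.** *Suppose that $\mathcal W\subset\mathcal R$. For any $p>0$ and any real $c<\mu_2$, let $w(x)=(x-c)^{-p}$ and*
$$\kappa_0=\max_{\lambda\in\mathcal W}(\operatorname{Re}\lambda-c)^p\phi(\lambda),\qquad \kappa_1=\max_{\lambda\in\mathcal W}(\operatorname{Re}\lambda-c)^{p+2}\Delta\phi(\lambda).$$
*Then, with a constant $C_p$ that depends only on $p$,*
$$0\le\rho-\sum_{i=2}^N\phi(\lambda_i)\le C_p(\kappa_0+\kappa_1)\,\mathcal D(w),\tag{3}$$
$$\rho\le C_p\,\kappa_0\sum_{i=2}^Nw(\mu_i).\tag{4}$$

For undirected graphs, $\mathcal D(w)=0$ and (3) becomes the formula of [1]. The set $\mathcal W$ need not be computed, since $\kappa_0$ and $\kappa_1$ can be bounded on any region that contains it. For a balanced graph with degrees at most $d$, the matrix $\mathbf I-\mathbf L/d$ is doubly stochastic and hence a contraction. Therefore
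$$\mathcal W\subset\{\lambda:|\lambda-d|\le d,\ \operatorname{Re}\lambda\ge\mu_2\}.\tag{5}$$

*Remark 1.* For a stabilizable pair $(\mathbf A,\mathbf B)$ and $\mathbf H=\mathbf I$, the gain of [1, Theorem 5] is $\mathbf K=\frac12\mathbf B^T\mathbf Q^{-1}$, where $\mathbf Q\succ0$ and $\mathbf{AQ}+\mathbf{QA}^T\prec c_0\mathbf{BB}^T$. It satisfies
$$\mathbf A_\lambda\mathbf Q+\mathbf{QA}_\lambda^*=\mathbf{AQ}+\mathbf{QA}^T-(\operatorname{Re}\lambda)\mathbf{BB}^T.$$
With this design, $\mathcal W\subset\mathcal R$ holds over every directed graph with $\mu_2\ge c_0$.

For subsystems with one control input or one measured output, we can say more. For $z$ outside the spectrum of $\bar{\mathbf L}$, let $\zeta_k(z)$ be the eigenvalues of $(\bar{\mathbf L}-z\mathbf I)^{-1}(\bar{\mathbf L}-z\mathbf I)^*$. Define
$$\Psi(z):=\sum_k\max\{0,\log|\zeta_k(z)|\},$$
which depends only on the graph.

**Theorem 2.** *Suppose that $\mathcal W\subset\mathcal R$ and $\operatorname{rank}(\mathbf{BK})\le1$. Let $w$ be any $C^2$ function with $\Delta\phi(\lambda)\le w''(\operatorname{Re}\lambda)$ on $\mathcal W$. Then*
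$$0\le\rho-\sum_{i=2}^N\phi(\lambda_i)\le\frac1{2\pi}\int_{\mathcal W}\Psi\,\Delta\phi\;dA\le\mathcal D(w),\tag{6}$$
*where $dA$ is area measure. For each such subsystem with $\Delta\phi(\lambda_0)>0$ at some real $\lambda_0>0$ in $\mathcal R$, the bound $\mathcal D(w)$ cannot be replaced by $C\,\mathcal D(w)$ with $C<1$.*

*Remark 2.* A nonnegative potential on the numerical range, which compares the Weyl functional calculus with the eigenvalues, appears in the work of Long [10]. It is closely related to Heinävaara's tracial joint spectral measure [11]. Lemma 3 below is a form of that identity, and we claim no novelty for it. The new step in Theorem 2 is the resolvent inequality of Lemma 4.

## V. Examples of Performance Analysis

In these examples, $\sigma=0$ and $\lambda=\alpha+j\beta$.

*Example 1.* For single-integrators with unit gain, $\phi=1/(2\alpha)$. Theorem 2 with $w(x)=1/(2x)$ gives exactly (1).

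*Example 2.* Let $\ddot z_i+\dot z_i=u_i+\xi_i$, with $y_i=z_i$ and $\mathbf K=1$. Then $\mathcal R=\{\beta^2<\alpha\}$, and (2) gives
$$\phi=\frac1{2(\alpha-\beta^2)},\qquad \Delta\phi=\frac{1+\alpha+3\beta^2}{(\alpha-\beta^2)^3}.$$
On the set (5) with $d<1/2$, we have $\alpha-\beta^2\ge(1-2d)\alpha$ and $1+\alpha+3\beta^2\le3$. Hence every connected balanced graph with degrees at most $d$ satisfies
$$0\le\rho-\sum_{i=2}^N\phi(\lambda_i)\le\frac{3}{2(1-2d)^3}\sum_{i=2}^N\Big(\frac1{\mu_i}-\frac1{\alpha_i}\Big).$$

This example also shows why stability of the eigenvalues alone is not enough. Over a directed path with weights $a>1/2$, every $\lambda_i$ equals $a\in\mathcal R$. Yet the transfer function from $\xi_2$ to $z_N-z_1$ is $a^{N-2}/(s^2+s+a)^{N-1}$, so $\rho$ grows exponentially with $N$. This is the familiar string instability.

*Example 3.* Let $\mathbf A=0$, $\mathbf B=\mathbf H=\mathbf I_2$, $\mathbf E=[0,1]^T$, $\mathbf C=[1,0]$, and $\mathbf K=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. The modal impulse response is $-\lambda te^{-\lambda t}$, so $\mathcal R=\{\alpha>0\}$ and $\phi=|\lambda|^2/(4\alpha^3)$. The feedback has rank two, and Theorem 1 applies over every graph with $\mu_2>0$.

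## VI. Performance Bounds and Scaling

The next result gives conditions under which the undirected formula predicts the order of $\rho$.

**Theorem 3.** *Suppose that $\mathcal W\subset\mathcal R$ and $\mu_2>0$. Suppose also that, for some positive $p,\delta,\kappa$ and some $\vartheta<\pi/2$,*
$$|\arg\lambda|\le\vartheta\quad\text{and}\quad\delta\kappa\le(\operatorname{Re}\lambda)^p\phi(\lambda)\le\kappa\qquad\text{on }\mathcal W.$$
*Then, with $C$ depending only on $p,\delta,\vartheta$,*
$$C^{-1}\sum_{i=2}^N\phi(\mu_i)\le\rho\le C\sum_{i=2}^N\phi(\mu_i).$$

The sector condition holds with $\vartheta=\pi/2-\pi/\ell$ whenever the graph is a nonnegative combination of directed cycles of length at most $\ell$. Indeed, the Laplacian of each cycle is normal and has its eigenvalues in that sector, and the sector is a convex cone. Thus, over connected graphs of this kind, Theorem 3 with $p=1$ applies to Example 3, and to Example 2 when the degrees are at most $d<1/2$.

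Without a sector condition, we can still find the worst case.

**Corollary 1.** *Suppose that $\mathbb D_d:=\{\lambda\ne0:|\lambda-d|\le d\}\subset\mathcal R$ and that, for some $p\ge1$,*
$$\Phi(\alpha):=\max\{\phi(\lambda):\lambda\in\mathbb D_d,\ \operatorname{Re}\lambda=\alpha\}=\Theta(\alpha^{-p})\quad\text{as }\alpha\to0^+.$$
*Then $\rho=O(\sum_i\mu_i^{-p})$ uniformly over connected balanced graphs with degrees at most $d$. Fix $a_0\in(0,d/2]$. Among those graphs with $N$ nodes whose nonzero mirror weights are at least $a_0$, the supremum of $\rho$ is $\Theta(N^{2p})$.*

A direct application of (F1) gives only $O(N^{2p+1})$.

*Example 3 (continued).* Here $\Phi(\alpha)=d/(2\alpha^2)$, while $\phi(\mu)=1/(4\mu)$ on the real axis. The worst case over the class in Corollary 1 is therefore $\Theta(N^4)$, against $\Theta(N^2)$ over its undirected members.

## VII. Conclusion and Discussion

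When $\mathcal W\subset\mathcal R$, the spectral formula of [1] extends to directed graphs with an error controlled by two graph spectra. We close with three remarks.

*(i)* The assumption $\mathcal W\subset\mathcal R$ is a real restriction. For instance, it fails if $0\in\mathcal W$ and $\mathbf A$ is not Hurwitz, which can happen over unbalanced graphs.

*(ii)* The constants in Theorems 1 and 3 have not been optimized.

*(iii)* We do not know whether (6) holds without the rank condition.

## Appendix A

*Proof of Proposition 1:* Since $\mathbf L1_N=0$, we have $\mathbf V^T\mathbf L=\bar{\mathbf L}\mathbf V^T$. Thus $r=(\mathbf V^T\otimes\mathbf I)x$ satisfies
$$\dot r=(\mathbf I\otimes\mathbf A-\bar{\mathbf L}\otimes\mathbf{BKH})r+(\mathbf I\otimes\mathbf E)\bar\xi-\sigma(\bar{\mathbf L}\otimes\mathbf{BK})\bar\eta,\tag{7}$$
where $\bar\xi$ and $\bar\eta$ are independent unit white noises. Let $T$ be an upper triangular matrix unitarily similar to $\bar{\mathbf L}$, indexed by $2,\dots,N$, with diagonal part $D=\operatorname{diag}(\lambda_i)$. In this basis, the state matrix of (7) is block triangular with diagonal blocks $\mathbf A_{\lambda_i}$, so it is Hurwitz. Then $\rho$ is the squared $\mathcal H_2$-norm of (7) with output $(\mathbf I\otimes\mathbf C)r$.

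Let $F(\lambda)$ be the matrix function $t\mapsto\mathbf Ce^{t\mathbf A_\lambda}[\mathbf E,\,-\sigma\lambda\mathbf{BK}]$, viewed as an element of $L^2(\mathbb R_+)$. Its exponential decay is locally uniform in $\lambda\in\mathcal R$. Hence $F$ is holomorphic on $\mathcal R$, and
$$\phi=\|F\|^2,\qquad\Delta\phi=4\|F'\|^2.$$

For a holomorphic function $G$ with coordinates $g_m$ in an orthonormal basis, we write $G(T)=(g_m(T))_m$. Matrices multiply such sequences coordinatewise, and $\langle X,X'\rangle=\sum_m\operatorname{Tr}(X_m'^*X_m)$ defines their norm $\|\cdot\|_2$. The strictly upper triangular part of $G(T)$ is
$$\mathcal N(G):=G(T)-G(D).$$
For fixed $t$, substituting $\bar{\mathbf L}$ for $\lambda$ in the power series of $F(\lambda)(t)$ gives the impulse response of (7). By unitary invariance,
$$\rho=\|F(T)\|_2^2=\sum_i\phi(\lambda_i)+\|\mathcal N(F)\|_2^2.\tag{8}$$
If $\bar{\mathbf L}$ is normal, then $T=D$ and the last term vanishes. ∎

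We record two facts for later use. From now on, $z=x+jy$ is a complex variable and $S=(T+T^*)/2$.

First, apply (F1) to finite columns and rows of coordinates of $G$, and pass to the limit. For every matrix $X$, this gives
$$\|G(T)X\|_2,\ \|XG(T)\|_2\le3\max_{\mathcal W}\|G\|\cdot\|X\|_2.\tag{9}$$
The same holds with $T$ replaced by $D$ or by a principal submatrix of $T$.

Second, let $v_i$ be orthonormal eigenvectors of $S$, and let $\pi_{ki}=|e_k^Tv_i|^2$. This array is doubly stochastic, and $\sum_i\pi_{ki}\mu_i=S_{kk}=\alpha_k$. Taylor's formula gives
$$\mathcal D(w)=\sum_{k,i}\pi_{ki}\int_{\alpha_k}^{\mu_i}(\mu_i-x)\,w''(x)\,dx.\tag{10}$$
Hence $\mathcal D(w)$ is monotone in $w''$. Computing $\operatorname{Tr}S^2$ gives $\mathcal D(x^2)=\frac12\|T-D\|_2^2$. Together, these prove the claim about $\mathcal D$ in Section II.

## Appendix B

We prove two lemmas for Theorem 1. In Appendices B and C, $q=p/2$, $t_l=2^l$, and $\lesssim$ hides constants that depend only on $p$. The first lemma is a dyadic decomposition, obtained by the standard device of correcting a smooth cutoff through a $\bar\partial$-equation.

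**Lemma 1.** *Let $\Omega\subset\{x>0\}$ be compact and convex with nonempty interior. Let $F$ be holomorphic near $\Omega$, with $\|F\|\le x^{-q}$ on $\Omega$. Then, in the interior of $\Omega$, $F$ is a finite sum*
$$F(z)=\sum_{l\in\mathbb Z}t_l^q\,G_l(z)e^{-t_lz},$$
*where each $G_l$ is holomorphic and $\|G_l\|\lesssim e^{-t_lx}$. If also $\|F'\|\le x^{-q-1}$ on $\Omega$, then $\|G_l'\|\lesssim t_le^{-t_lx}$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $t>0$, let $\Pi_t$ be the nearest-point projection onto the convex set $\Omega\cap\{1\le tx\le2\}$. Put
$$h_t(z)=\tfrac t2\chi'(tx)F(\Pi_tz),$$
or $h_t=0$ if that set is empty. Then $h_t$ is supported in the strip $1\le tx\le2$, equals $\bar\partial(\chi(tx)F)$ on $\Omega$, and satisfies $\|h_t\|\lesssim t^{q+1}$. It is Lipschitz because $\Pi_t$ is 1-Lipschitz. Under the hypothesis on $F'$, its Lipschitz constant is $\lesssim t^{q+2}$.

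Let $k(\zeta)=e^{-2\zeta}/(1+\zeta/3)$. For $\operatorname{Re}\zeta\ge-2$, we have $|1+\zeta/3|\gtrsim1+|\zeta|$. Therefore
$$\int_{a\le\operatorname{Re}\zeta\le a+1}|k(\zeta)/\zeta|\,dA(\zeta)\lesssim e^{-2a}\qquad(a\ge-2).\tag{11}$$
For $x>0$, define
$$v_t(z)=\frac1\pi\int\frac{k(t\zeta)}{\zeta}\,h_t(z-\zeta)\,dA(\zeta).$$
The integrand is supported where $tx-2\le\operatorname{Re}(t\zeta)\le tx-1$, so (11) gives $\|v_t\|\lesssim t^qe^{-2tx}$. Applying (11) to differences of $h_t$ shows that $v_t$ is locally Lipschitz. Under the hypothesis on $F'$, its local Lipschitz constant is $\lesssim t^{q+1}e^{-2tx}$.

For $\zeta$ in the support of $h_t$, the only singularity of $z\mapsto k(t(z-\zeta))/(z-\zeta)$ in $\{x>0\}$ is a simple pole at $\zeta$ with residue one. Hence $\bar\partial v_t=h_t$ there in the sense of distributions. By Weyl's lemma, $F_t:=\chi(tx)F-v_t$ is holomorphic in the interior of $\Omega$.

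By compactness, $F_t=0$ for small $t$ and $F_t=F$ for large $t$. So $F$ is the finite telescoping sum, over $t=t_l$, of
$$F_{2t}-F_t=\big(\chi(2tx)-\chi(tx)\big)F-v_{2t}+v_t.$$
The first term is supported in $1/2\le tx\le2$. Thus $\|F_{2t}-F_t\|\lesssim t^qe^{-2tx}$. Under the hypothesis on $F'$, the derivative of this difference is $\lesssim t^{q+1}e^{-2tx}$. Take $G_l=t_l^{-q}e^{t_lz}(F_{2t_l}-F_{t_l})$. ∎

**Lemma 2.** *Let $S\succ0$, and put $b_k=\alpha_k^{-1}e_k^T(S-\alpha_k)^2(S+\alpha_k)^{-1}e_k$. Let $G$ be holomorphic near $\mathcal W$, with $\|G\|\le1$ and $x\|G'\|\le1$ on $\mathcal W$. Then*
$$\|\mathcal N(G)e_k\|_2^2\lesssim b_k,\qquad\|e_k^T\mathcal N(G)\|_2^2\lesssim b_k.$$

*Proof.* Write $\lambda=\lambda_k$ and $\alpha=\alpha_k$. The quotient $(G(z)-G(\lambda))/(z-\lambda)$ has norm at most $4/\alpha$ on $\mathcal W$. For $|z-\lambda|\ge\alpha/2$ this follows from the bound on $G$, and otherwise from the bound on $G'$ along the segment. Since $z+\bar\lambda=(z-\lambda)+2\alpha$, the function
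$$\tilde G(z)=(z+\bar\lambda)\frac{G(z)-G(\lambda)}{z-\lambda}$$
has norm at most $10$ on $\mathcal W$.

Let $T_k$ and $S_k$ be the leading blocks of $T$ and $S$ that end at index $k$. By triangularity, the column $\mathcal N(G)e_k$ is $\tilde G(T_k)v$ padded with zeros, where
$$v=(T_k+\bar\lambda)^{-1}(T_k-\lambda)e_k.$$
Because $T_k^*e_k=\bar\lambda e_k$, we have $(T_k-\lambda)e_k=2(S_k-\alpha)e_k$. Pad $v$ with zeros. By the Cauchy–Schwarz inequality,
$$v^*(S+\alpha)v=2\operatorname{Re}\,v^*(S-\alpha)e_k\le2\big(v^*(S+\alpha)v\big)^{1/2}(\alpha b_k)^{1/2}.$$
Hence $\alpha\|v\|^2\le v^*(S+\alpha)v\le4\alpha b_k$, and (9) gives the column estimate.

For the rows, transpose $T$ and reverse the order of the indices. This preserves upper triangularity, the numerical range, and the numbers $b_k$. ∎

## Appendix C

*Proof of Theorem 1:* After translating $T$ and the argument of $F$, we may take $c=0$. Let $\Omega$ be a closed $\epsilon$-neighborhood of $\mathcal W$ inside $\mathcal R\cap\{x>0\}$. It suffices to argue with $\kappa_0,\kappa_1$ computed over $\Omega$ and then let $\epsilon\to0$. By homogeneity, we may assume $\kappa_0\le1$ for (4) and $\kappa_0+\kappa_1\le1$ for (3).

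Apply Lemma 1 and put $U_l=G_le^{-t_lz}$, so that $F=\sum_lt_l^qU_l$. For any finitely many vectors $X_l$ in a Hilbert space, summing a geometric series gives
$$\Big\|\sum_lt_l^qX_l\Big\|^2\lesssim\sum_lt_l^p\max_{i\le l}|\langle X_i,X_l\rangle|.\tag{12}$$
We also use $\sum_lt_l^pe^{-t_lx}\lesssim x^{-p}$, and the same estimate with $p+2$ in place of $p$. Fix $i\le l$, and write $t=t_l$, $Z=e^{-tT/2}$, and $Z_0=e^{-tD/2}$.

*Step 1: proof of (4).* We have $U_l(T)=ZG_l(T)Z$. By (9) and (F2),
$$|\langle U_i(T),U_l(T)\rangle|=|\langle Z^*U_i(T),G_l(T)Z\rangle|\lesssim\|Z\|_2^2\le\sum_ke^{-t\mu_k}.$$
Here (F2) applies because $T$ is unitarily similar to a real matrix. Now (8) and (12) give (4).

*Step 2: the off-diagonal parts.* Put
$$\gamma_l^2=\mathcal D(e^{-tx})+\sum_ke^{-t\alpha_k}b_k.$$
Since $Z_0$ is the diagonal part of $Z$, (F2) gives
$$\|Z-Z_0\|_2^2=\|Z\|_2^2-\|Z_0\|_2^2\le\mathcal D(e^{-tx})\le\gamma_l^2.$$
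Up to constant factors, $G_l$ and $U_i$ satisfy the hypotheses of Lemma 2. As $Z_0$ is diagonal, each of $\mathcal N(G_l)Z_0$, $\mathcal N(U_i)Z_0^*$, and $Z_0^*\mathcal N(U_i)$ has norm $\lesssim\gamma_l$. Writing $Z^*=Z_0^*+(Z-Z_0)^*$ and using (9), we also get $\|Z^*\mathcal N(U_i)\|_2\lesssim\gamma_l$.

Expanding $\mathcal N(U_l)=ZG_l(T)Z-Z_0G_l(D)Z_0$ gives
$$\mathcal N(U_l)=Z\big[G_l(T)(Z-Z_0)+\mathcal N(G_l)Z_0\big]+(Z-Z_0)G_l(D)Z_0.$$
Consequently,
$$\begin{aligned}\langle\mathcal N(U_i),\mathcal N(U_l)\rangle={}&\big\langle Z^*\mathcal N(U_i),\,G_l(T)(Z-Z_0)+\mathcal N(G_l)Z_0\big\rangle\\&+\big\langle\mathcal N(U_i)Z_0^*,\,(Z-Z_0)G_l(D)\big\rangle.\end{aligned}$$
All four arguments on the right have norm $\lesssim\gamma_l$. By (12),
$$\|\mathcal N(F)\|_2^2\lesssim\sum_lt_l^p\gamma_l^2.$$

*Step 3: summation.* By the monotonicity in (10), $\sum_lt_l^p\mathcal D(e^{-t_lx})\lesssim\mathcal D(x^{-p})$. The remaining part of the sum is $\lesssim\sum_k\alpha_k^{-p}b_k$. With $r_{ki}=\mu_i/\alpha_k$, we have
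$$b_k=\sum_i\pi_{ki}\frac{(r_{ki}-1)^2}{r_{ki}+1},\qquad\mathcal D(x^{-p})=\sum_{k,i}\pi_{ki}\,\alpha_k^{-p}\big(r_{ki}^{-p}-1+p(r_{ki}-1)\big).$$
The ratio of $r^{-p}-1+p(r-1)$ to $(r-1)^2/(r+1)$ is continuous and positive for $r>0$, $r\ne1$. Its limits at $0$, $1$, and $\infty$ are $\infty$, $p(p+1)$, and $p$. So the ratio is bounded below by a positive constant, and $\sum_k\alpha_k^{-p}b_k\lesssim\mathcal D(x^{-p})$. Together with (8), this proves (3). ∎

## Appendix D

Let $\mu_i(\theta)$ be the eigenvalues of the Hermitian part of $e^{-j\theta}T$, and let $\alpha_i(\theta)=\operatorname{Re}(e^{-j\theta}\lambda_i)$.

**Lemma 3** (cf. [10], [11]). *The function $\Psi$ is integrable and vanishes outside $\mathcal W$. For every $\theta$ and every $C^2$ function $w$,*
$$\frac1{2\pi}\int\Psi(z)\,w''\big(\operatorname{Re}(e^{-j\theta}z)\big)\,dA=\sum_i\big(w(\mu_i(\theta))-w(\alpha_i(\theta))\big).\tag{13}$$

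*Proof.* Let $z\notin\mathcal W$ and $(T-z)^*v=\zeta(T-z)v$ with $v\ne0$. Then $a=v^*(T-z)v$ is nonzero and $\bar a=\zeta a$. So $|\zeta|=1$, and $\Psi(z)=0$.

Put $\ell_\theta(x)=\sum_i\big(\log|x-\mu_i(\theta)|-\log|x-\alpha_i(\theta)|\big)$. Jensen's formula, applied to each $\zeta_k$, gives
$$\Psi(z)=\frac1{2\pi}\int_0^{2\pi}\log\frac{|\det(e^{-j\theta}(T-z)+e^{j\theta}(T-z)^*)|}{|\det(T-z)|}\,d\theta=\frac1{2\pi}\int_0^{2\pi}\ell_\theta\big(\operatorname{Re}(e^{-j\theta}z)\big)\,d\theta.$$
The second equality uses that $\log|a|$ is the mean of $\log|2\operatorname{Re}(e^{-j\theta}a)|$ over $\theta$.

Since $\sum\mu_i(\theta)=\sum\alpha_i(\theta)$, we have $\ell_\theta(x)=O(x^{-2})$ at infinity. So $\ell_\theta$ is bounded in $L^1(\mathbb R)$ uniformly in $\theta$, and the compactly supported function $\Psi$ is integrable.

We use the Fourier kernel $e^{-jrx}$. Away from $r=0$, the transform of $\log|x|$ is $-\pi/|r|$. Hence $\hat\ell_\theta(r)=\pi|r|\,m(re^{j\theta})$, where
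$$m(re^{j\theta})=-r^{-2}\sum_i\big(e^{-jr\mu_i(\theta)}-e^{-jr\alpha_i(\theta)}\big)$$
is a well-defined bounded function on the punctured plane. For a Schwartz function $h$, integrating along the lines $\operatorname{Re}(e^{-j\theta}z)=\text{const}$ and using Parseval's identity gives
$$\int\Psi h\,dA=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_{\mathbb R}\pi|r|\,m(re^{j\theta})\,\hat h(-re^{j\theta})\,dr\,d\theta=\frac1{2\pi}\int m(\eta)\hat h(-\eta)\,dA(\eta).$$
Thus $\hat\Psi=2\pi m$, which is (13) for $w(x)=e^{-jrx}$. The span of these functions is dense in $C^2$ on compact intervals. ∎

**Lemma 4.** *If $g\in\mathbb C$ and $f(z)=z/(1+gz)$ has no pole in $\mathcal W$, then $\|\mathcal N(f)\|_2^2\le\frac2\pi\int\Psi|f'|^2dA$.*

*Proof.* For $g=0$, equality follows from (13) with $\theta=0$ and $w=x^2$. Otherwise, $f$ is a constant plus a multiple of $1/(z-z_0)$ with $z_0\notin\mathcal W$. Translating or rotating $T$ moves $\Psi$ in the same way, and Lemma 3 holds for any square matrix. We may therefore assume $f=1/z$ and $T=S+jY$, with $S\succ0$ and $Y$ Hermitian.

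For small real $\tau$, (13) with $\tan\theta=\tau$ gives
$$\operatorname{Tr}(S+\tau Y)^{-2}-\sum_i(\operatorname{Re}\lambda_i+\tau\operatorname{Im}\lambda_i)^{-2}=\frac1{2\pi}\int\Psi\,\Delta\big[(x+\tau y)^{-2}\big]\,dA.$$
Both sides are holomorphic in a strip $|\operatorname{Re}\tau|<\epsilon$, so the identity holds at $\tau=js$ for real $s$. Average over $s\in[-1,1]$, using $\frac12\int_{-1}^1(x+jsy)^{-2}ds=|z|^{-2}$ and $\Delta|z|^{-2}=4|z|^{-4}$. We obtain
$$\frac12\int_{-1}^1\operatorname{Tr}(S+jsY)^{-2}ds-\sum_i|\lambda_i|^{-2}=\frac2\pi\int\Psi|z|^{-4}dA.$$
Since $\|\mathcal N(f)\|_2^2=\|T^{-1}\|_2^2-\sum|\lambda_i|^{-2}$, it remains to show that the first term is at least $\|T^{-1}\|_2^2$.

Write $S^{-1/2}YS^{-1/2}=U\operatorname{diag}(\tan\theta_k)U^*$ with $U$ unitary and $|\theta_k|<\pi/2$. Let $Q=U^*S^{-1}U$. Then
$$\operatorname{Tr}\big[(S+jsY)^{-1}(S+js'Y)^{-1}\big]=\sum_{k,l}\frac{|Q_{kl}|^2}{(1+js\tan\theta_k)(1+js'\tan\theta_l)}.$$
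Put $c_{kl}=|Q_{kl}|^2\cos\theta_k\cos\theta_l\ge0$. Taking $(s,s')=(1,-1)$, and then averaging over $s=s'$, gives
$$\|T^{-1}\|_2^2=\sum_{k,l}c_{kl}\cos(\theta_k-\theta_l),\qquad\frac12\int_{-1}^1\operatorname{Tr}(S+jsY)^{-2}ds=\sum_{k,l}c_{kl}\frac{\theta_k-\theta_l}{\sin(\theta_k-\theta_l)},$$
where the quotient is $1$ if $\theta_k=\theta_l$. The claim follows from $\cos\theta\le1\le\theta/\sin\theta$ for $|\theta|<\pi$. ∎

*Proof of Theorem 2:* Write $\mathbf{BK}=\mathbf b\mathbf k^T$. For $j\omega$ outside the spectrum of $\mathbf A$, put $R_\omega=(j\omega\mathbf I-\mathbf A)^{-1}$ and $g_\omega=\mathbf k^T\mathbf HR_\omega\mathbf b$. By the Sherman–Morrison formula, the Fourier transform of $F(\lambda)$ is
$$\mathbf CR_\omega[\mathbf E,0]-f_\omega(\lambda)M_\omega,\qquad f_\omega(\lambda)=\frac{\lambda}{1+g_\omega\lambda},\quad M_\omega=\mathbf CR_\omega\mathbf b\mathbf k^T[\mathbf HR_\omega\mathbf E,\ \sigma\mathbf I].$$
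The denominator equals $\det(j\omega\mathbf I-\mathbf A_\lambda)/\det(j\omega\mathbf I-\mathbf A)$, so it has no zero in $\mathcal R$. Plancherel's theorem, Lemma 4, and Tonelli's theorem give
$$\|\mathcal N(F)\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|M_\omega\|_2^2\,\|\mathcal N(f_\omega)\|_2^2\,d\omega\le\frac2\pi\int\Psi\|F'\|^2dA=\frac1{2\pi}\int\Psi\,\Delta\phi\,dA.$$
Since $\Psi\ge0$, (13) with $\theta=0$ bounds this by $\mathcal D(w)$. With (8), this proves (6).

For optimality, let $\mathbf L_1$ be the Laplacian of the unweighted directed path on three nodes. Its reduced Laplacian is not diagonalizable, so its Schur form has $\nu:=\|T_1-D_1\|_2^2>0$. Consider the Laplacian
$$\mathbf L=\lambda_0\big(\mathbf I-\tfrac13 1_31_3^T\big)+\epsilon\mathbf L_1.$$
Then $T=\lambda_0I+\epsilon T_1$, and $\mathcal W\subset\mathcal R$ for small $\epsilon>0$. Taylor expansion of $F$ gives $\|\mathcal N(F)\|_2^2=\frac14\epsilon^2\nu\,\Delta\phi(\lambda_0)+O(\epsilon^3)$. For $w(x)=\frac12x^2\max_{\mathcal W}\Delta\phi$, we have $\mathcal D(w)=\frac14\epsilon^2\nu\max_{\mathcal W}\Delta\phi$. The ratio of these two quantities tends to one as $\epsilon\to0$. ∎

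## Appendix E

*Proof of Theorem 3:* We may assume $\kappa=1$. In this appendix, implied constants depend on $p,\delta,\vartheta$, and $q=p/2$. Since $\mu_i\in\mathcal W$, we have $\delta\mu_i^{-p}\le\phi(\mu_i)\le\mu_i^{-p}$. The upper bound therefore follows from (4) with $c=0$. It remains to prove $\rho\gtrsim\sum\mu_i^{-p}$.

On a small convex neighborhood of $\mathcal W$, we have $\delta/2\le\|z^qF(z)\|^2\le2(\cos\vartheta)^{-p}$. Let $f_m$ be the coordinates of $F$. By (F3), there are holomorphic $g_m$ with $\sum|g_m|^2\lesssim1$ and $z^{-q}=\sum g_mf_m$. The partial sums are uniformly bounded, so the series converges locally uniformly. Applying (F1) to the rows $(g_1,\dots,g_m)$ gives
$$\|T^{-q}\|_2^2\lesssim\|F(T)\|_2^2=\rho.\tag{14}$$

Let $s_k$ denote the $k$th largest singular value. Fix $k\le N-1$, and put $t=1/\mu_{k+1}$, $X=(I+tT)^{-1}$, and $P=I+tS$. By the sector condition, $I+tT=P^{1/2}(I+jY)P^{1/2}$ for a Hermitian $Y$ with $\|Y\|\le\tan\vartheta$. Thus
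$$\tfrac12(X+X^*)=P^{-1/2}(I+Y^2)^{-1}P^{-1/2}\succeq(\cos^2\vartheta)\,P^{-1}.$$
Testing on the eigenvectors of $S$ for $\mu_2,\dots,\mu_{k+1}$ gives $s_k(X)\ge\frac12\cos^2\vartheta$.

Let $n_0=\lceil q\rceil$, $\epsilon=\cos^2\vartheta/(12n_0)$, and $X_\epsilon=X(I+\epsilon tT)^{-n_0}$. For $\operatorname{Re}\zeta>0$,
$$\Big|\frac{1-(1+\epsilon\zeta)^{-n_0}}{1+\zeta}\Big|\le n_0\epsilon,\qquad\Big|\frac{\zeta^q}{(1+\zeta)(1+\epsilon\zeta)^{n_0}}\Big|\le\epsilon^{-q}.$$
By (F1), $\|X-X_\epsilon\|\le\frac14\cos^2\vartheta$ and $\|X_\epsilon(tT)^q\|\le3\epsilon^{-q}$. Therefore
$$\tfrac14\cos^2\vartheta\le s_k(X_\epsilon)\le3(\epsilon t)^{-q}s_k(T^{-q}).$$
So $s_k(T^{-q})\gtrsim\mu_{k+1}^{-q}$. Squaring, summing over $k$, and using (14) completes the proof. ∎

## Appendix F

*Proof of Corollary 1:* For a connected balanced graph, $\mu_2>0$, so (5) gives $\mathcal W\subset\mathbb D_d$. With $c=0$, we have $\kappa_0\le\sup_{0<\alpha\le2d}\alpha^p\Phi(\alpha)<\infty$. The first claim follows from (4).

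If the nonzero mirror weights are at least $a_0$, every effective resistance $r_{ik}$ of the mirror graph is at most $N/a_0$. Since $p\ge1$,
$$\sum_i\mu_i^{-p}\le\Big(\sum_i\mu_i^{-1}\Big)^p=\Big(\frac1N\sum_{i<k}r_{ik}\Big)^p\le\Big(\frac{N^2}{2a_0}\Big)^p.$$

For the lower bound, take a ring of $N\ge3$ nodes in which each node weights its two neighbors by $a$ and $d-a$, with $a\in[0,d]$. It is balanced, with degrees $d$ and mirror weights $d/2$. With $\theta=2\pi/N$, one of its eigenvalues is
$$d(1-\cos\theta)+j(d-2a)\sin\theta.$$
As $a$ varies, this eigenvalue sweeps out the whole vertical chord of $\mathbb D_d$ with real part $d(1-\cos\theta)$. By Proposition 1, a suitable $a$ gives $\rho\ge\Phi\big(d(1-\cos\theta)\big)=\Theta(N^{2p})$. ∎
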